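# The Price of Unmatched Data in Deconditional Downscaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical downscaling recovers a fine-scale field from its coarse pixel averages and from high-resolution covariates. Deconditioning makes this possible even when covariates and averages are not observed together, but the accuracy lost by doing so has not been quantified. We determine it for a single realisation of a rough Gaussian covariate field observed on a given set. The minimax risk is governed by one integral of the distance from the target pixels to that set. Consider $M$ pixels in dimension $d$, $p$ covariates with Hurst index $H$, and a response function of smoothness $\beta$. If the observed set meets the pixels in dimension $d_0$, the risk has exact order $M^{-2\beta/(2\beta+p+(2d-d_0)/H)}$. One covariate measurement per pixel therefore gives a polynomial rate. With only a noisy low-resolution mediator, every method converges logarithmically, even given unlimited unmatched bags. The deconditional posterior built on kriged covariates attains the polynomial rates, and its covariance yields confidence balls of the same order.

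## 1 Introduction

Many environmental and epidemiological quantities are recorded only as low-resolution (LR) averages, while the covariates that drive them are available at high resolution (HR). *Statistical downscaling* learns the fine-scale relationship between the two and uses it to draw HR maps. Gaussian process (GP) methods for this change-of-support problem are well developed [1, 2, 3], including for incompletely observed covariates [4]. Since HR ground truth is usually missing, their accuracy is mainly assessed by simulation [5].

The two kinds of data often come from different instruments and cover different places or times. Chau, Bouabid and Sejdinovic [6] address this by linking them through a mediating variable. Recovering the field then amounts to inverting a conditional expectation, or *deconditioning* [7], and they derive a GP posterior for it. Their convergence theorem bounds the reconstruction loss of an operator when the mediator's feature space is finite dimensional. It leaves open how accurately the field itself can be recovered, and how much is lost because the data are unmatched.

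Deconditioning is closely related to nonparametric instrumental regression [8], for which minimax rates are known [9, 10, 11, 12]. That theory does not answer these questions. It takes the degree of ill-posedness as an assumption and works with independent observations. In downscaling, the ill-posedness is what must be found, and all pixels come from one dependent field. A lower bound must also allow for methods that exploit the full distribution of the aggregates, beyond their conditional means.

In this work, we answer both questions in the standard geostatistical model of Matérn-type covariates. Let $D$ be the region covered by target pixels, and let $r(s)$ be the distance, capped at one, from $s$ to the set where HR covariates are observed. We show that the information about frequency $\kappa$ of the response function is measured by
$$
I(\kappa)=\kappa^{-d/H}\int_D e^{-\kappa^2r(s)^{2H}}\,ds .
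$$

Several earlier ideas enter the analysis. Hermite expansions of block averages go back to Matheron [13]. The factor $\kappa^{-d/H}$ and the conditional variance bounds are classical in the study of Gaussian occupation measures [14, 15]. Predicted covariates have Berkson errors [16], and Gaussian Berkson errors are known to cause logarithmic rates for independent point data [17]. Our equation for the optimal frequency has the same form as that of Delaigle and Meister for heteroscedastic deconvolution [18]. Rescaled priors for known linear inverse problems are studied in [19]. To our knowledge, no minimax rate was previously known for the downscaling model considered here, even with matched data.

The paper makes the following contributions:

- We bound the risk of the deconditional posterior for every observation geometry, and show that its covariance controls its frequentist error (Theorem 3.2).
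- We attain the same bound with an unknown covariate covariance, using $O(M)$ unmatched bags (Theorem 3.3).
- We prove lower bounds against all estimators. Under a mild condition on the geometry, they match up to constants whenever a polynomial rate is possible, and up to a power of $\log M$ otherwise (Theorem 4.2).
- We deduce exact rates for matched, adjacent, track and station data, the bag size needed for the matched rate, and a logarithmic barrier for purely mediated data (Corollary 5.1).

## 2 Background Materials

### 2.1 Notations

Pixels are the unit cubes $A_j=j+[0,1)^d$, $j\in\mathbb Z^d$. A *design* consists of a set $\mathcal P\subset\mathbb Z^d$ of $M\ge3$ target pixels and a closed, possibly empty, set $O\subset\mathbb R^d$ on which HR covariates are observed. Sums over $j$ run over $\mathcal P$ unless stated otherwise. We write
$$
D=\bigcup_{j\in\mathcal P}A_j,\qquad r(s)=\min\{1,\operatorname{dist}(s,O)\},\qquad \Delta=\inf_{s\in D}r(s),
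$$
and call $\Delta$ the *gap*. The $L^2$ Sobolev space of order $a$ is denoted $W^a$.

The covariate field $X_s=(X^1_s,\dots,X^p_s)$, $s\in\mathbb R^d$, has independent coordinates. Each is a continuous centred Gaussian field with covariance $\rho$.

**Assumption 2.1.** We have $\rho(s,s)=1$ and $\inf\{\rho(s,t):|s-t|\le\sqrt d+2\}>0$. For some $H\in(0,1)$, the reproducing kernel Hilbert space (RKHS) of $\rho$ is $W^{H+d/2}(\mathbb R^d)$, with an equivalent norm.

Every Matérn correlation of smoothness $H$ qualifies. Stationarity is not required.

We observe $X$ on $O$, together with an LR mediating field and the aggregate targets:
$$
y_j=a_j\Big(\int_{A_j}X_s\,ds+\tau\varepsilon_j'\Big)\quad(j\in\mathbb Z^d),\qquad
z_j=\int_{A_j}f(X_s)\,ds+\sigma\varepsilon_j\quad(j\in\mathcal P).
$$
Here $\sigma,\tau>0$, the noises $\varepsilon_j\in\mathbb R$ and $\varepsilon'_j\in\mathbb R^p$ are standard Gaussian and independent of everything else, and $a_j>0$ standardises $y_j$. Let $\mathcal Y$ be the $\sigma$-field generated by $X|_O$ and all the $y_j$.

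Let $k$ be a Matérn kernel on $\mathbb R^p$ with $k(x,x)=1$ and RKHS $\mathcal H_k=W^\beta(\mathbb R^p)$, where $\beta>p/2$. Write $k_x=k(x,\cdot)$. Unmarked inner products and norms of functions are those of $\mathcal H_k$. Let $\gamma=\mathcal N(0,\mathbf I_p)$, with $L^2$ norm $\|\cdot\|_\gamma$. The minimax risk of a design is
$$
\mathfrak R=\inf_{\hat f}\sup_{\|f\|\le1}\mathbb E\|\hat f-f\|_\gamma^2 .
$$
This loss is the mean squared error of the downscaled map $s\mapsto\hat f(X_s)$ on a fresh HR scene. The infimum allows $\rho,\tau,\sigma$ to be known, so independent HR scenes without targets cannot reduce $\mathfrak R$.

Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may depend on $d,p,\rho,\tau,\sigma,k$. They do not depend on $M$, $\mathcal P$ or $O$.

### 2.2 Conditional Mean Embeddings of Pixels

The mean embedding of pixel $j$ and its conditional mean embedding are
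$$
\mu_j=\int_{A_j}k_{X_s}\,ds,\qquad \bar\mu_j=\mathbb E[\mu_j\mid\mathcal Y].
$$
Both have norm at most one. Given $\mathcal Y$, each $X_s$ is Gaussian, so $\bar\mu_j$ is determined by the kriging mean $\bar X_s=\mathbb E[X_s\mid\mathcal Y]$ and the kriging variance. The targets satisfy
$$
z_j=\langle f,\bar\mu_j\rangle+\zeta_j+\sigma\varepsilon_j,\qquad \zeta_j=\langle f,\mu_j-\bar\mu_j\rangle. \tag{1}
$$
This is a deconditioning model with all of $\mathcal Y$ as the mediator. The errors $\zeta_j$ are conditionally centred, but they are dependent and non-Gaussian, and their law involves $f$.

## 3 Deconditioning with kriged covariates

This section defines the resolution of a design and gives two estimators that reach it. Proofs are deferred to the appendix.

### 3.1 Resolution of a Design

**Definition 3.1 (Resolution).** The resolution $\kappa_*$ of a design is the solution of
$$
I(\kappa)=\kappa^{2\beta+p},\qquad\text{where}\quad I(\kappa)=\kappa^{-d/H}\int_De^{-\kappa^2r(s)^{2H}}ds. \tag{2}
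$$

The function $I$ is continuous and decreasing, and $M/e\le I(1)\le M$. Hence $\kappa_*$ is unique and $1\le\kappa_*\le\sqrt M$.

To interpret (2), let $f$ oscillate at frequency $\kappa$. Then $f(X_s)$ decorrelates over a distance $\delta=\kappa^{-1/H}$. A pixel contains $\delta^{-d}$ cells of that size, each contributing $\delta^{2d}$ to the variance of the pixel average. Only cells within about $\delta$ of $O$ can be predicted from the data, and $I(\kappa)$ adds up their contributions.

### 3.2 Deconditional Posterior

Place the prior $\mathcal{GP}(0,k/\alpha)$ on $f$, and use the working likelihood obtained by dropping $\zeta_j$ from (1). This gives the deconditional posterior of [6, Proposition 3.3]. In operator form, its mean and covariance are
$$
m_{\rm d}=\sigma^{-2}S^{-1}\sum_jz_j\bar\mu_j,\qquad k_{\rm d}(x,x')=\langle k_x,S^{-1}k_{x'}\rangle,\qquad S=\sigma^{-2}\sum_j\bar\mu_j\otimes\bar\mu_j+\alpha\,\mathrm{Id}.
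$$
Let $\mathcal C$ be the integral operator of $k_{\rm d}$ on $L^2(\gamma)$. Define the observable quantity $\mathcal G=\operatorname{tr}\mathcal C+\alpha\|\mathcal C\|_{\rm op}$.

**Theorem 3.2 (Deconditional posterior rate).** Take $\alpha=\kappa_*^p$. There is a constant $q$, depending only on $\rho$ and $\tau$, such that for every design and every $\|f\|\le1$,
$$
\mathbb E\big[\|m_{\rm d}-f\|_\gamma^2\mid\mathcal Y\big]\le(1+q/\sigma^2)\,\mathcal G\quad\text{a.s.},\qquad \mathbb E\,\mathcal G\lesssim\kappa_*^{-2\beta}.
$$

Since $\operatorname{tr}\mathcal C\le\mathcal G$, the whole posterior contracts at rate $\kappa_*^{-\beta}$. By Markov's inequality, the ball around $m_{\rm d}$ with squared radius $(1+q/\sigma^2)\mathcal G/\eta$ contains $f$ with probability at least $1-\eta$. This holds at every sample size, although the working likelihood is misspecified.

### 3.3 Deconditioning with an unknown covariance

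Kriging requires $\rho$. It can be avoided if, as in [6], we have a separate dataset of bags and mediators. Let $(X^\circ,y^\circ)$ be an independent copy of $(X,y)$, observed on the unit neighbourhood of $D$ and carrying no targets.

For $s\in A_j$, define a proxy $U_s$ for $X_s$. If $r(s)<1$, it is the value of $X$ at a measurably chosen nearest point of $O$. Otherwise it is $y_j$. Put
$$
w(s)=e^{-\frac23\kappa_*^2r(s)^{2H}},\qquad V=\int_Dw(s)^{3/2}ds,\qquad \phi_j=\int_{A_j}w(s)\,k_{U_s}\,ds .
$$
Let $\Pi_n$ project $L^2(\gamma)$ onto the span of the Hermite polynomials of total degree $n$. With $\alpha=\kappa_*^p$, define positive operators on $\mathcal H_k$ by
$$
\langle h,\Lambda h\rangle=\sum_{n\ge0}\lambda_n\|\Pi_nh\|_\gamma^2,\qquad \lambda_n=V\big((1+n)^{-d/(2H)}+\kappa_*^{-d/H}\big),\qquad \Omega=\Lambda+\alpha\,\mathrm{Id}.
$$
Compute $\phi_j^\circ$ and $\mu_j^\circ$ from the independent copy, and let $\hat f$ be the least-norm minimiser of
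$$
\Big\|\Omega^{-1/2}\sum_j\big(z_j\phi_j-\langle h,\mu_j^\circ\rangle\phi_j^\circ\big)\Big\|\qquad\text{over }\|h\|\le1 .
$$

**Theorem 3.3 (Empirical deconditioning rate).** For every design, $\sup_{\|f\|\le1}\mathbb E\|\hat f-f\|_\gamma^2\lesssim\kappa_*^{-2\beta}$.

Apart from the standardised data, this estimator uses only $H$, $k$ and the design.

## 4 Deconditioning as a minimax problem

Both estimators rely on first moments of the targets. Higher moments and correlations between pixels also depend on $f$, so another method might do better. We show that none does, beyond a logarithmic factor in the slowest regime.

**Definition 4.1 (Regular design).** For $\theta\in(0,1]$, a design is $\theta$-regular if at least $\theta M$ target pixels satisfy $\inf_{A_j}r\le\Delta/\theta$.

The condition holds if a fraction $\theta$ of the pixels touch $O$, if $O$ is $\mathbb Z^d$-periodic, or if $\Delta\ge\theta$. It requires no smoothness of $O$.

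**Theorem 4.2 (Minimax downscaling rate).**

1. For every design,
$$
\max\big\{\kappa_*,\,M^{1/(4\beta+p+2d/H)}\big\}^{-2\beta}\lesssim\mathfrak R\lesssim\kappa_*^{-2\beta}.
$$
2. For every $\theta$-regular design, with constants also depending on $\theta$,
$$
\Big(\frac{\log 2\kappa_*}{\log M}\Big)^{\beta}\kappa_*^{-2\beta}\lesssim\mathfrak R\lesssim\kappa_*^{-2\beta}.
$$
3. Along a sequence of $\theta$-regular designs with $M\to\infty$, the risk $\mathfrak R$ decays polynomially in $M$ if and only if $\Delta=O(M^{-a})$ for some $a>0$. In that case $\mathfrak R\asymp\kappa_*^{-2\beta}$.

The first lower bound shows that the unobserved part of the covariate field contributes information only at fourth order in the amplitude of $f$. This is enough when pixels touch $O$.

Across a gap, the conditional mean carries exponentially little information, so moments of all orders must be controlled. We compare an oscillating $f$ with $-f$, which differ only through odd moments. A parity argument makes those moments small, and a percolation argument separates the dependent pixels into small independent clusters.

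## 5 Deconditional Downscaling Designs

Solving (2) gives the rate for the usual ways in which data sources overlap.

**Corollary 5.1.** In each case below, constants may depend on those in the hypothesis.

1. *Contact.* If $|\{s\in D:r(s)\le u\}|\asymp Mu^{d-d_0}$ for $0<u\le1$, where $d_0\in[0,d]$, then
$$
\mathfrak R\asymp M^{-\frac{2\beta}{2\beta+p+(2d-d_0)/H}} .
$$
2. *Finite bags.* If $O=n^{-1/d}\mathbb Z^d$ with $n^{1/d}$ an integer, so that each pixel contains $n$ covariate measurements, then
$$
\mathfrak R\asymp M^{-\frac{2\beta}{2\beta+p+d/H}}+(Mn)^{-\frac{2\beta}{2\beta+p+2d/H}} .
$$
3. *Narrow gap.* If the design is $\theta$-regular and $\Delta=M^{-a}$ with $0<a<1/(H(2\beta+p)+2d)$, then $\mathfrak R\asymp(\Delta^{2H}/\log M)^\beta$.
4. *Pure mediation.* If $\Delta$ is bounded below, for instance if $O=\emptyset$, then
$$
(\log M)^{-2\beta}\lesssim\mathfrak R\lesssim(\log M)^{-\beta}.
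$$

The table gives the rates for planar data with one exponentially correlated covariate and a Matérn-3/2 kernel, that is, $d=2$, $p=1$, $H=1/2$ and $\beta=2$.

| Where HR covariates are observed | $d_0$ | Minimax risk |
|---|---|---|
| On the target pixels | 2 | $M^{-4/9}$ |
| On adjacent pixels only | 1 | $M^{-4/11}$ |
| On a track through each pixel | 1 | $M^{-4/11}$ |
| At one station per pixel | 0 | $M^{-4/13}$ |
| In independent scenes only | no contact | between $(\log M)^{-4}$ and $(\log M)^{-2}$ |

The atmospheric experiment of [6] assigns covariates to a random half of the pixels and targets to the other half, so its geometry is that of the second row. In our model, such a design has a polynomial rate because covariates are seen along the edges of target pixels. If the same bags came from an independent scene, the rate would be logarithmic.

Part 2 identifies the useful bag size. The matched rate is attained exactly when $n\gtrsim M^{(d/H)/(2\beta+p+d/H)}$.

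## 6 Discussion

The cost of unmatched data is set by how closely the HR observations approach the target pixels. Each lost dimension of contact adds $1/H$ to the denominator of the rate exponent, and a fixed gap rules out polynomial rates. Deconditioning attains the optimal polynomial rates when the mediator includes the nearby HR observations.

The results assume Gaussian covariates, a fixed pixel size, known $\beta$ and $H$, and a response that depends on location only through the covariates. We have not determined the exact power of the logarithm under pure mediation. For irregular designs with $\kappa_*\ll M^{1/(4\beta+p+2d/H)}$, our upper and lower bounds need not match.

## A Proofs

### A.1 Preliminaries

Let $R=X-\bar X$ be the kriging residual, which is independent of $\mathcal Y$. Let $R'$ be an independent copy of $R$. Write $A_j^+$ for the closed unit neighbourhood of $A_j$, and use the convention $(\phi\otimes\mu)h=\langle\mu,h\rangle\phi$.

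For a finite linear combination $L$ of point evaluations,
$$
\operatorname{Var}L(R^1)=\sup\{L(u)^2:\ u|_O=0,\ \|u\|_*\le1\},\qquad 
\|u\|_*^2=\|u\|_\rho^2+\tau^{-2}\sum_{j\in\mathbb Z^d}\Big(\int_{A_j}u\Big)^2. \tag{3}
$$
To see this, identify the Gaussian space of $X^1$ and its mediator noises with $\mathcal H_\rho\oplus\ell^2$. The orthogonal complement of the observed variables consists of the pairs $(u,(-\tau^{-1}\int_{A_j}u)_j)$ with $u|_O=0$. Formula (3) is the squared norm of the projection onto that complement. Since $\sum_j(\int_{A_j}u)^2\le\|u\|_{L^2}^2$, the norm $\|\cdot\|_*$ is equivalent to that of $W^{H+d/2}$.

**Lemma A.1 (Local nondeterminism).** For $|s-t|\le\sqrt d+2$,
$$
1-\rho(s,t)\asymp|s-t|^{2H},\qquad \operatorname{Var}(X_s^1\mid\mathcal Y)\gtrsim r(s)^{2H},\qquad \operatorname{Var}(X^1_s\mid\mathcal Y,X_t)\gtrsim\min\{r(s),|s-t|\}^{2H}.
$$

*Proof.* We have $2(1-\rho(s,t))=\sup_{\|u\|_\rho\le1}(u(s)-u(t))^2$, so the upper bound is the embedding $W^{H+d/2}\subset C^H$. A rescaled smooth bump, equal to one at $s$ and supported in the open ball of radius $\ell\le1$ around $s$, has squared norm $O(\ell^{-2H})$. Testing with this bump gives all three lower bounds. For the last two, use (3) with $O$ and with $O\cup\{t\}$. ∎

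**Lemma A.2 (Decoupling).** Consider either the blocks $G_j=(X|_{A_j^+},\varepsilon_j')$ or the blocks $G_j=(R|_{A_j},R'|_{A_j})$. There is $q\ge1$, depending only on $\rho$ and $\tau$, such that for functions $F_j$ of $G_j$,
$$
\mathbb E\prod_jF_j\le\prod_j(\mathbb EF_j^q)^{1/q}\qquad\text{if the }F_j\text{ are bounded and nonnegative}, \tag{4}
$$
$$
\mathbb E\Big\|\sum_j(F_j-\mathbb EF_j)\Big\|^2\le q\sum_j\mathbb E\|F_j\|^2\qquad\text{if the }F_j\text{ are square integrable and Hilbert-valued}. \tag{5}
$$

*Proof.* Let $\chi_j$ be the translates of a smooth compactly supported function equal to one on $A_0^+$. Then $\sum_j\|\chi_ju\|_{W^a}^2\lesssim\|u\|_{W^a}^2$, by Leibniz's rule for integer $a$ and by interpolation otherwise.

Suppose $L_j$ involves only points of $A_j$ and $u|_O=0$. Then $\chi_ju$ also vanishes on $O$, so (3) gives
$$
\Big|\sum_jL_j(u)\Big|=\Big|\sum_jL_j(\chi_ju)\Big|\le\sum_j\big(\operatorname{Var}L_j(R^1)\big)^{1/2}\|\chi_ju\|_* .
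$$
By Cauchy–Schwarz and (3) again, $\operatorname{Var}\sum_jL_j(R^1)\le q\sum_j\operatorname{Var}L_j(R^1)$. The same argument with $\|\cdot\|_\rho$ and no constraint on $u$ applies to $X^1$ on the sets $A_j^+$. The inequality persists when independent coordinates, copies and noises are added to the blocks.

Thus the joint covariance of the blocks is at most $q$ times its block diagonal. Theorem 1(i) of [20] states that this condition implies (4) for finite-dimensional Gaussian blocks. Martingale convergence extends it to ours.

Apply (4) to $e^{\eta F_j}$ with $F_j$ real, bounded and centred, and compare the terms of order $\eta^2$. This gives $\operatorname{Var}\sum_jF_j\le q\sum_j\operatorname{Var}F_j$. Truncation and summation over an orthonormal basis give (5). ∎

We also use three standard facts.

*Hermite expansions.* If $N,N'$ are jointly Gaussian with law $\gamma$ and cross-covariance $\varrho\mathbf I_p$, Mehler's formula reads
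$$
\mathbb E\,h(N)h'(N')=\sum_n\varrho^n\langle\Pi_nh,\Pi_nh'\rangle_\gamma. \tag{6}
$$
Moreover,
$$
\sum_n(1+n)^\beta\|\Pi_nh\|_\gamma^2\lesssim\|h\|^2. \tag{7}
$$
For integer orders, (7) follows from $\|\nabla^mh\|_\gamma^2=\sum_nn(n-1)\cdots(n-m+1)\|\Pi_nh\|_\gamma^2$ and the boundedness of the Gaussian density. Interpolation gives the other orders.

*Gaussian smoothing* [21, Lemma 2.4]. If the Fourier transform of $h$ is supported in $\kappa$ times a fixed annulus, then for $N\sim\gamma$ and $v\ge0$,
$$
\sup_x|\mathbb E\,h(x+\sqrt vN)|\le Ce^{-c\kappa^2v}\|h\|_\infty. \tag{8}
$$

*Meyer wavelets* [22]. There is an orthonormal basis $\psi_{lm}=2^{lp/2}\psi(2^l\cdot-m)$ of $L^2(\mathbb R^p)$, with $l\ge0$ and $m\in\mathbb Z^p$. Here $\psi$ ranges over finitely many Schwartz functions, and we suppress that index. Except for the scaling function, used only at $l=0$, each has Fourier support in an annulus. Also $\|\sum h_{lm}\psi_{lm}\|^2\asymp\sum4^{l\beta}h_{lm}^2$.

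### A.2 Proofs of Section 3

In this subsection $\kappa=\kappa_*$ and $\alpha=\kappa^p$. By (2), $V\kappa^{-d/H}=\alpha\kappa^{2\beta}$. The definition of $\Lambda$ therefore gives
$$
\alpha\kappa^{2\beta}\|h\|_\gamma^2\le\langle h,\Lambda h\rangle\le\langle h,\Omega h\rangle. \tag{9}
$$

**Lemma A.3 (Effective dimension).** $\operatorname{tr}(\Lambda\Omega^{-1})\lesssim\alpha$.

*Proof.* For every $L>0$, the rapid decay of $\psi$ and of the Gaussian density gives
$$
\|\psi_{lm}\|_\gamma^2\le\|\psi_{lm}\|_\infty\|\psi_{lm}\|_{L^1(\gamma)}\le C_L(1+|2^{-l}m|)^{-L}=:b_{lm}.
$$
By (6) and (8), for $u>0$,
$$
\sum_ne^{-nu}\|\Pi_n\psi_{lm}\|_\gamma^2\lesssim b_{lm}\exp\{-c4^l(1-e^{-2u})\}.
$$
For $l=0$ this is immediate without (8). Integrating against $u^{d/(2H)-1}e^{-u}du$ yields
$$
\sum_n(1+n)^{-d/(2H)}\|\Pi_n\psi_{lm}\|_\gamma^2\lesssim b_{lm}2^{-ld/H}.
$$
Since $V/\alpha=\kappa^{2\beta+d/H}$, we obtain
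$$
x_{lm}:=\alpha^{-1}4^{-l\beta}\langle\psi_{lm},\Lambda\psi_{lm}\rangle\lesssim b_{lm}\big[(\kappa2^{-l})^{2\beta+d/H}+(\kappa2^{-l})^{2\beta}\big].
$$

Replace the norm of $\mathcal H_k$ by the equivalent wavelet norm, keeping the quadratic form of $\Lambda$ fixed. By the min–max principle, this changes each eigenvalue, and hence the trace, by a bounded factor. In the new norm the functions $2^{-l\beta}\psi_{lm}$ form an orthonormal basis. Jensen's inequality for the concave function $x/(x+\alpha)$ then gives
$$
\operatorname{tr}(\Lambda\Omega^{-1})\lesssim\sum_{l,m}\min\{1,x_{lm}\}.
$$
Put $\eta=p/(4\beta+2d/H)<1$ and choose $L>p/\eta$. Bound the minimum by $x_{lm}^\eta$ when $2^l\le\kappa$, and by $x_{lm}$ otherwise. The sum is at most a constant times
$$
\sum_{2^l\le\kappa}2^{lp}(\kappa2^{-l})^{p/2}+\sum_{2^l>\kappa}2^{lp}(\kappa2^{-l})^{2\beta}\lesssim\kappa^p,
$$
because $2\beta>p$. ∎

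**Lemma A.4 (Strength of the proxies).** Let $B=\sum_j\mathbb E[\phi_j\otimes\mu_j]$ and $\Gamma=\sum_j\mathbb E[\phi_j\otimes\phi_j]$. Then $B$ is self-adjoint and positive, and
$$
\Omega\preceq C(B+\alpha\,\mathrm{Id}),\qquad\Gamma\preceq C\Lambda,\qquad\sum_j\mathbb E\|\Omega^{-1/2}\phi_j\|^2\lesssim\alpha .
$$

*Proof.* For $s,t\in A_j$, let $\varrho_1(s,t)=\mathbb E[X_s^1U_t^1]$ and $\varrho_2(s,t)=\mathbb E[U_s^1U_t^1]$. Both correlations are bounded below by a positive constant, by Assumption 2.1 and $a_j\ge(1+\tau^2)^{-1/2}$. We also have $\mathbb E(X_s^1-U_s^1)^2\lesssim r(s)^{2H}$, by Lemma A.1 if $r(s)<1$ and trivially otherwise. The triangle inequality in $L^2$ and the bound $-\log\varrho_1\lesssim1-\varrho_1$ give
$$
\varrho_1(s,t)\ge e^{-C_1(|s-t|^{2H}+r(t)^{2H})},\qquad |s-t|^{2H}\lesssim1-\varrho_2(s,t)+r(s)^{2H}+r(t)^{2H}. \tag{10}
$$
By (6), the bilinear forms of $B$ and $\Gamma$ are diagonal in the Hermite expansion, with nonnegative multipliers
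$$
B_n=\sum_j\iint_{A_j^2}w(t)\varrho_1(s,t)^n\,ds\,dt,\qquad\Gamma_n=\sum_j\iint_{A_j^2}w(s)w(t)\varrho_2(s,t)^n\,ds\,dt .
$$

Let $K=\kappa^2/(3C_1)$. For $n\le K$ we have $e^{-C_1nr(t)^{2H}}\ge w(t)^{1/2}$. Integrating first in $s$ gives $B_n\gtrsim V(1+n)^{-d/(2H)}\gtrsim\lambda_n$. For $n>K$ we have $\lambda_n\lesssim\alpha\kappa^{2\beta}$, so (7) gives $\sum_{n>K}\lambda_n\|\Pi_nh\|_\gamma^2\lesssim\alpha\|h\|^2$. This proves the first inequality.

Let $n'=\min\{n,\kappa^2\}$. By (10) and $\varrho_2^n\le e^{-n(1-\varrho_2)}$,
$$
(w(s)w(t))^{1/4}\varrho_2(s,t)^n\le e^{-cn'|s-t|^{2H}}.
$$
The remaining factor satisfies $(w(s)w(t))^{3/4}\le\frac12(w(s)^{3/2}+w(t)^{3/2})$. Hence $\Gamma_n\lesssim V(1+n')^{-d/(2H)}\le\lambda_n$, which proves the second inequality.

The sum in the third inequality equals $\operatorname{tr}(\Gamma\Omega^{-1})$, so Lemma A.3 applies. ∎

Define the fluctuations
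$$
E_1=\sum_j\phi_j\otimes\mu_j-B,\qquad E_2=\sum_j\phi_j\otimes\phi_j-\Gamma .
$$
The elements $\phi_j$ and $\mu_j$ are functions of $(X|_{A_j^+},\varepsilon'_j)$ and have norm at most one. Applying (5) in Hilbert–Schmidt norm, together with Lemma A.4, gives
$$
\mathbb E\|\Omega^{-1/2}E_i\|_{\rm HS}^2\lesssim\alpha,\qquad i=1,2. \tag{11}
$$

**Proof of Theorem 3.2.**

*The posterior covariance controls the error.* Let $\iota:\mathcal H_k\to L^2(\gamma)$ be the inclusion, so that $\mathcal C=\iota S^{-1}\iota^*$. By (1),
$$
m_{\rm d}-f=-\alpha S^{-1}f+\sigma^{-2}S^{-1}\sum_j(\zeta_j+\sigma\varepsilon_j)\bar\mu_j .
$$
The first term has squared $L^2(\gamma)$ norm at most $\alpha^2\|\iota S^{-1/2}\|_{\rm op}^2\|S^{-1/2}f\|^2\le\alpha\|\mathcal C\|_{\rm op}$.

Given $\mathcal Y$, the variable $\langle f,\mu_j\rangle$ is a function of $R|_{A_j}$ bounded by one. By (5), the vector $(\zeta_j+\sigma\varepsilon_j)_j$ is conditionally centred with covariance at most $(q+\sigma^2)\mathbf I_M$. Since $\sum_j\bar\mu_j\otimes\bar\mu_j\preceq\sigma^2S$, the second term has conditional mean square at most $(1+q/\sigma^2)\operatorname{tr}\mathcal C$. This proves the first assertion.

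*The posterior covariance is small.* Because $\phi_j$ is $\mathcal Y$-measurable,
$$
\bar E_1:=\mathbb E[E_1\mid\mathcal Y]=\sum_j\phi_j\otimes\bar\mu_j-B .
$$
Put $\nu=\|\Omega^{-1/2}\bar E_1\|_{\rm op}+\|\Omega^{-1/2}E_2\|_{\rm op}$. Then $\mathbb E\nu^2\lesssim\alpha$, by (11) and Jensen's inequality.

Fix $h\in\mathcal H_k$, and write $x=\|\Omega^{1/2}h\|$ and $Q=\sum_j\langle h,\bar\mu_j\rangle^2$. For $\eta\in(0,1]$, Lemma A.4 gives
$$
\begin{aligned}
cx^2&\le\sum_j\langle h,\phi_j\rangle\langle h,\bar\mu_j\rangle-\langle h,\bar E_1h\rangle+\alpha\|h\|^2\\
&\le\eta\langle h,(\Gamma+E_2)h\rangle+Q/\eta+\nu x\|h\|+\alpha\|h\|^2\\
&\le C\eta x^2+Q/\eta+2\nu x\|h\|+\alpha\|h\|^2 .
\end{aligned}
$$
Taking $\eta$ to be a small constant, we get $x^2\lesssim Q+(\alpha+\nu^2)\|h\|^2$. Thus $\Omega\preceq\Xi S$, where $\Xi=C(1+\nu^2/\alpha)$ satisfies $\mathbb E\,\Xi\lesssim1$.

It follows that $S^{-1}\preceq\Xi\,\Omega^{-1}$. By (9) and Lemma A.3,
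$$
\operatorname{tr}\mathcal C\le\frac{\Xi\operatorname{tr}(\Lambda\Omega^{-1})}{\alpha\kappa^{2\beta}}\lesssim\Xi\,\kappa^{-2\beta},\qquad\alpha\|\mathcal C\|_{\rm op}\le\Xi\,\kappa^{-2\beta}.
$$
Taking expectations completes the proof. ∎

**Proof of Theorem 3.3.** Let $\hat u=\sum_jz_j\phi_j$ and $\hat B=\sum_j\phi_j^\circ\otimes\mu_j^\circ$, so that $\mathbb E\hat u=Bf$. Put
$$
\nu_0=\|\Omega^{-1/2}(\hat u-Bf)\|,\qquad\nu_1=\|\Omega^{-1/2}(\hat B-B)\|_{\rm op}.
$$
By (11), $\mathbb E\nu_1^2\lesssim\alpha$. Apply (5) to the terms $\langle f,\mu_j\rangle\Omega^{-1/2}\phi_j$, and use the independence of the $\varepsilon_j$ for the rest. Lemma A.4 then gives $\mathbb E\nu_0^2\lesssim\alpha$.

Let $h=\hat f-f$, so that $\|h\|\le2$. Since $f$ is feasible in the minimisation,
$$
\|\Omega^{-1/2}\hat Bh\|\le2\|\Omega^{-1/2}(\hat u-\hat Bf)\|\le2(\nu_0+\nu_1).
$$
Hence $\|\Omega^{-1/2}Bh\|\le2\nu_0+4\nu_1$. With $x=\|\Omega^{1/2}h\|$, Lemma A.4 gives $cx^2\le x(2\nu_0+4\nu_1)+4\alpha$. So $\mathbb Ex^2\lesssim\alpha$, and (9) finishes the proof. ∎

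### A.3 Proofs of Section 4

Let $P_f$ be the law of all the observations. We first bound the information in the full likelihood.

**Proposition A.5.** Let $\kappa\ge1$ and $\delta=\kappa^{-1/H}$. Suppose $f\in\mathcal H_k$ has $\|f\|_\infty\le b\le1$ and Fourier support in $\kappa$ times a fixed annulus. Then, for some constant $c_1>0$,
$$
\mathrm{KL}(P_f\,\|\,P_0)\lesssim b^2\delta^d\int_De^{-c_1\kappa^2r(s)^{2H}}ds+Mb^4\delta^{2d}.
$$

*Proof.*

*Reduction to two moments.* Condition on $\mathcal Y$, and let $\mathbf m=(\langle f,\bar\mu_j\rangle)_j$. Since $\zeta$ is centred, the conditional divergence equals $|\mathbf m|^2/(2\sigma^2)$ plus the divergence of the law of $\zeta+\sigma\varepsilon$ from that of $\sigma\varepsilon$.

Let $\zeta'$ be defined like $\zeta$, but from $X'=\bar X+R'$. Put $v_j=\mathbb E[\zeta_j^2\mid\mathcal Y]$. By $\mathrm{KL}\le\log(1+\chi^2)$ and (4), the second divergence is at most
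$$
\log\mathbb E\big[e^{\sum_j\zeta_j\zeta_j'/\sigma^2}\mid\mathcal Y\big]\le\frac1q\sum_j\log\mathbb E\big[e^{q\zeta_j\zeta'_j/\sigma^2}\mid\mathcal Y\big]\lesssim\sum_jv_j^2 .
$$
The last step uses that $\zeta_j\zeta_j'$ is bounded by four, with conditional mean zero and conditional second moment $v_j^2$. Therefore
$$
\mathrm{KL}(P_f\,\|\,P_0)\lesssim\sum_j\mathbb E\langle f,\bar\mu_j\rangle^2+\sum_j\mathbb Ev_j^2. \tag{12}
$$
Below, $V_j=\int_{A_j}e^{-c_1\kappa^2r(s)^{2H}}ds$, with $c_1$ sufficiently small.

*The conditional mean.* We have
$$
\mathbb E\langle f,\bar\mu_j\rangle^2=\iint_{A_j^2}\mathbb E[f(X_s)f(X'_t)]\,ds\,dt .
$$
The coordinatewise correlation $\varrho$ of $X_s$ and $X'_t$ satisfies
$$
2(1\pm\varrho)=\operatorname{Var}R_s^1+\operatorname{Var}R_t^1+\mathbb E(\bar X_s^1\pm\bar X_t^1)^2\ge\tfrac12\mathbb E(X_s^1\pm X_t^1)^2=1\pm\rho(s,t).
$$
Thus $1+\varrho\ge1/2$, and Lemma A.1 gives $1-\varrho^2\gtrsim|s-t|^{2H}+r(s)^{2H}$. Conditioning on $X'_t$, applying (8) and integrating gives $\mathbb E\langle f,\bar\mu_j\rangle^2\lesssim b^2\delta^dV_j$.

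*The conditional variance.* The same argument with $X_t$ in place of $X_t'$ gives $\mathbb Ev_j\le\mathbb E\langle f,\mu_j\rangle^2\lesssim b^2\delta^d$. Conditioning on $(\mathcal Y,X_t)$ instead, and using Lemma A.1 and (8), gives almost surely
$$
\big|\mathbb E[f(X_s)f(X_t)\mid\mathcal Y]\big|\lesssim b^2\big(e^{-c\kappa^2|s-t|^{2H}}+e^{-c_1\kappa^2r(s)^{2H}}\big).
$$
So $v_j\lesssim b^2(\delta^d+V_j)$ almost surely. Multiplying the two bounds yields $\mathbb Ev_j^2\lesssim b^4\delta^d(\delta^d+V_j)$. Substitution into (12) proves the claim. ∎

The next proposition treats a positive gap. Its first step adapts the construction of fractional fields from white noise and balls [24]. Its last step uses the comparison of noisy channels with erasure and percolation, as in [25].

**Proposition A.6.** Suppose $\Delta>0$. For every integer $n\ge1$ and every $\kappa\ge4n$, there is $f$ with $\|f\|\le1$ and $\|f\|_\gamma\gtrsim\kappa^{-\beta}$ such that
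$$
\mathrm{TV}(P_f,P_{-f})\le M\big(e^{-c\kappa^2\Delta^{2H}/n}+\kappa^{-\beta n}\big).
$$

*Proof.* Let $\varphi$ be the characteristic function of a smooth symmetric density supported in the unit ball of $\mathbb R^p$. For a small constant $\eta>0$, set
$$
f(x)=\eta\kappa^{-\beta}\varphi(x)\cos(\kappa x_1).
$$
Then $\|f\|\le1$. Since $\varphi\ge\cos1$ on the unit ball, $\|f\|_\gamma\gtrsim\kappa^{-\beta}$. Moreover, $f/(\eta\kappa^{-\beta})$ is an average of exponentials $e^{\mathrm i\vartheta\cdot x}$ whose first frequency coordinate is within one of $\pm\kappa$.

*Step 1: a hidden field of finite range.* Let $\mathbb B\subset\mathbb R^d$ be the centred ball of radius $1/8$. Let $\chi$ be its indicator convolved with a fixed smooth probability density rescaled to have support radius $v=c_2/n\le1/8$. Then:

- $0\le\chi\le1$ and $\int\chi=|\mathbb B|$;
- $\chi$ is supported in the ball of radius $1/4$;
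- $\chi\in\{0,1\}$ outside a shell of volume $Cv$;
- $|\hat\chi(\xi)|^2\lesssim(1+|\xi|)^{-d-1}(1+v|\xi|)^{-1}\le v^{-1}(1+|\xi|)^{-d-2}$.

The last property uses the classical Fourier decay of the indicator of a ball. Fix $c_2$ so that $n$ such shells have total volume at most $|\mathbb B|/2$.

Write $\chi_\Delta=\chi(\cdot/\Delta)$. For a white noise $\mathcal W$ on $\mathbb R^d$, define
$$
T_s=a\int\chi_\Delta(s-x)\,\mathcal W(dx),\qquad a^2=c_3v\Delta^{2H-d}.
$$
We claim that, for small $c_3$, the covariance of $T$ on $D$ is dominated by that of $R^1$. Let $L(u)=\sum_i\ell_iu(s_i)$ with $s_i\in D$, and put
$$
Q(x)=\sum_i\ell_i\chi_\Delta(s_i-x),\qquad u=a^2\chi_\Delta*Q .
$$
The function $u$ is supported within distance $\Delta/2$ of $D$, so it vanishes on $O$. We have $L(u)=a^2\|Q\|_{L^2}^2=\operatorname{Var}L(T)$. Since $\Delta\le1$ and $H<1$,
$$
\|u\|_*^2\lesssim a^4\|Q\|_{L^2}^2\sup_\xi(1+|\xi|)^{d+2H}\Delta^{2d}|\hat\chi(\Delta\xi)|^2\lesssim a^4\|Q\|_{L^2}^2\frac{\Delta^{d-2H}}v=c_3L(u).
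$$
For small $c_3$, formula (3) gives $\operatorname{Var}L(R^1)\ge L(u)$, which proves the claim.

We may therefore realise the model with $X=\tilde X+(T,0,\dots,0)$ on $D$, where $T$ is independent of $(\mathcal Y,\tilde X)$. Both fields have continuous versions, since their increment variances are dominated by those of $X$. Revealing $\tilde X$ can only increase total variation. From now on we condition on $(\mathcal Y,\tilde X)$.

*Step 2: odd moments are small.* Let $m\le n$ be odd, let $s_1,\dots,s_m\in D$, and take $\ell_i\in\{\pm1\}$ in the definition of $Q$. An odd number of signs cannot sum to zero, so $|\int Q|\ge|\mathbb B|\Delta^d$.

Outside a set $E$ of volume at most $|\mathbb B|\Delta^d/2$, the function $Q$ is integer valued. Hence $|Q|\le Q^2+\mathbf 1_E$ everywhere, and $\int Q^2\ge|\mathbb B|\Delta^d/2$. With $\varsigma^2=a^2|\mathbb B|\Delta^d\asymp\Delta^{2H}/n$, we obtain
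$$
\operatorname{Var}\sum_i\ell_iT_{s_i}\ge\varsigma^2/2,\qquad\operatorname{Var}T_s\le\varsigma^2 .
$$
If real numbers $t_i$ satisfy $|t_i-\ell_i\kappa|\le1$, the standard deviation of $\sum_it_iT_{s_i}$ is therefore at least $\varsigma(\kappa/\sqrt2-n)\ge\varsigma\kappa/4$.

Put $x_j=\langle f,\mu_j\rangle/\sigma$ and $b=\eta\kappa^{-\beta}/\sigma$, so that $|x_j|\le b$. Expand each factor of a monomial in the $x_j$ as an average of exponentials, and integrate out $T$. This gives
$$
\Big|\mathbb E\prod_jx_j^{m_j}\Big|\le b^me^{-\varsigma^2\kappa^2/32}\qquad\text{whenever }m=\sum_jm_j\le n\text{ is odd}. \tag{13}
$$

*Step 3: erasure.* Let $g_x$ be the density of $\mathcal N(x,1)$. Its Hermite expansion is $g_x=\sum_{m\ge0}x^mu_m$, with $\|u_m\|_{L^1}\le1/\sqrt{m!}\le1$. Set $\varpi=(4e3^d)^{-1}$ and $b_0=\varpi/2$. Require $\eta\le\sigma b_0$, so that $b\le b_0\kappa^{-\beta}$.

The function $\inf_{|x|\le b_0}g_x$ has integral at least $1-\sum_{m\ge1}b_0^m\ge1-\varpi$. Let $g^\circ$ be its normalisation. For $|x|\le b_0$ we can then write
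$$
g_x=(1-\varpi)g^\circ+\varpi\tilde g_x ,
$$
where $\tilde g_x$ is a probability density. Since $\tilde g_x=\tilde g_0+\varpi^{-1}\sum_{m\ge1}x^mu_m$, it has an expansion
$$
\tilde g_x=\sum_{m\ge0}x^m\tilde u_m,\qquad\sum_{m\ge0}b_0^m\|\tilde u_m\|_{L^1}\le2. \tag{14}
$$

The targets can thus be generated as follows. Mark each pixel active with probability $\varpi$, independently of everything else. Draw $z_j/\sigma$ from $\tilde g_{x_j}$ if pixel $j$ is active, and from $g^\circ$ otherwise. Reveal the marks as well.

Group the active pixels into connected clusters, where $j$ and $j'$ are adjacent if $|j-j'|_\infty=1$. Distinct clusters are at distance at least one, and $T$ has range at most $1/2$. Their targets are therefore conditionally independent.

For a cluster $\mathcal K$, the joint density of its rescaled targets under $\pm f$ is
$$
\sum_{(m_j)}(\pm1)^{\sum_jm_j}\,\mathbb E\Big[\prod_{j\in\mathcal K}x_j^{m_j}\Big]\bigotimes_{j\in\mathcal K}\tilde u_{m_j}.
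$$
Only terms of odd total degree differ. Bound those of degree at most $n$ by (13). For degree $m>n$, use $b^m\le b_0^m\kappa^{-\beta n}$. By (14), the total variation on this cluster is at most
$$
2^{|\mathcal K|}\big(e^{-\varsigma^2\kappa^2/32}+\kappa^{-\beta n}\big).
$$
Total variation is subadditive over independent clusters. At most $(e3^d)^i$ connected sets of size $i$ contain a given pixel, so averaging over the marks gives
$$
\mathbb E\sum_{\mathcal K}2^{|\mathcal K|}\le M\sum_{i\ge1}(2\varpi e3^d)^i=M .
$$
This proves the proposition. ∎

**Proof of Theorem 4.2.** The upper bounds follow from Theorem 3.2.

*Part 1.* Let $\kappa_0=\max\{\kappa_*,M^{1/(4\beta+p+2d/H)}\}$ and $C_2=\max\{8,c_1^{-1/2}\}$. Choose $\kappa=2^l\in[C_2\kappa_0,2C_2\kappa_0)$. For one mother wavelet and signs $\omega_m$, put
$$
f_\omega=\eta\kappa^{-\beta-p/2}\sum_{m\in\{0,\dots,\kappa-1\}^p}\omega_m\psi_{lm}.
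$$
Then $\|f_\omega\|\lesssim\eta$ and $\|f_\omega\|_\infty\lesssim\eta\kappa^{-\beta}$. For small $\eta$, Proposition A.5 and $c_1\kappa^2\ge\kappa_*^2$ give
$$
\mathrm{KL}(P_{f_\omega}\|P_0)\lesssim\eta^2\kappa^{-2\beta}I(\kappa_*)+\eta^4M\kappa^{-4\beta-2d/H}\lesssim\eta^2\kappa^p .
$$

For these indices $m$ and a large constant $L$, rapid decay gives
$$
\sum_m\int_{|x|>L}\psi_{lm}^2\le C\kappa^p\big(\kappa(L-\sqrt p)\big)^{-p}\le\tfrac12 .
$$
By Cauchy–Schwarz, any combination $\sum_mh_m\psi_{lm}$ has at least half its squared $L^2$ norm in $\{|x|\le L\}$. Hence $\|\sum_mh_m\psi_{lm}\|_\gamma^2\gtrsim\sum_mh_m^2$.

The Varshamov–Gilbert bound [23, Lemma 2.9] now gives $N\ge2^{\kappa^p/8}$ functions $f_\omega$ whose squared distances from each other and from zero are at least $c\eta^2\kappa^{-2\beta}$. For a small constant $\eta$, they lie in the unit ball and their divergences from $P_0$ are at most $(\log N)/16$. Fano's inequality [23, Theorem 2.5] gives $\mathfrak R\gtrsim\kappa_0^{-2\beta}$.

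*Part 2.* The ratio $\log(2\kappa_*)/\log M$ is bounded above. So Part 1 suffices if $M$ is bounded or if $\kappa_*^{4\beta+p+2d/H}\ge M$. Assume that $M$ is large and $\kappa_*^{4\beta+p+2d/H}<M$.

Let $\delta=\kappa_*^{-1/H}$. Since $r$ is 1-Lipschitz, at least $\theta M$ pixels contain a set of volume $c\delta^d$ on which $r\le\Delta/\theta+\delta$. By (2),
$$
\kappa_*^{2\beta+p+2d/H}\gtrsim Me^{-C\kappa_*^2\Delta^{2H}}. \tag{15}
$$
The left side is at most $M^{1-2\beta/(4\beta+p+2d/H)}$, so
$$
\kappa_*^2\Delta^{2H}\gtrsim\log M. \tag{16}
$$
In particular $\Delta>0$. Take
$$
n=\Big\lceil\frac{\log4M}{\beta\log2\kappa_*}\Big\rceil,\qquad\kappa=C_3\kappa_*\sqrt n .
$$
By (16), $n\lesssim\log M\lesssim\kappa_*^2$. Hence $\kappa\ge\max\{4n,2\kappa_*\}$ for a large constant $C_3$. The choice of $n$ gives $M\kappa^{-\beta n}\le1/4$. Enlarging $C_3$ and using (16) gives $Me^{-c\kappa^2\Delta^{2H}/n}\le1/4$.

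Proposition A.6 yields $\mathrm{TV}(P_f,P_{-f})\le1/2$. By Le Cam's two-point inequality,
$$
\mathfrak R\gtrsim\|f\|_\gamma^2\gtrsim n^{-\beta}\kappa_*^{-2\beta}.
$$
Since $n\asymp\log M/\log2\kappa_*$, this is the claim.

*Part 3.* By Part 2, $\mathfrak R$ decays polynomially if and only if $\kappa_*\gtrsim M^c$ for some $c>0$, and the two bounds then match. From (2), $1\le I(\kappa_*)\le Me^{-\kappa_*^2\Delta^{2H}}$, so
$$
\kappa_*^2\Delta^{2H}\le\log M. \tag{17}
$$
Polynomial growth of $\kappa_*$ therefore forces polynomial decay of $\Delta$. Conversely, for large $M$, either $\kappa_*^{4\beta+p+2d/H}\ge M$ or (16) holds. If $\Delta=O(M^{-a})$, both alternatives give polynomial growth of $\kappa_*$. ∎

### A.4 Proofs of Section 5

**Proof of Corollary 5.1.** For $\kappa\ge1$ and $\delta=\kappa^{-1/H}$,
$$
I(\kappa)=\delta^d\int_0^\infty e^{-t}\,\big|\{s\in D:r(s)\le\delta t^{1/(2H)}\}\big|\,dt .
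$$
In Part 1 this gives $I(\kappa)\asymp M\delta^{2d-d_0}$. In Part 2 we have $|\{s\in D:r(s)\le u\}|\asymp M\min\{1,nu^d\}$, so $I(\kappa)\asymp M\delta^d\min\{1,n\delta^d\}$. In both cases $\kappa_*\gtrsim M^{1/(2\beta+p+2d/H)}$. Theorem 4.2(1) then gives $\mathfrak R\asymp\kappa_*^{-2\beta}$, and solving (2) gives the stated rates.

In Part 3, (17) gives $\kappa_*\le M^{aH}\sqrt{\log M}$. Inequality (15) holds for every regular design. Inserting this bound into it, and using $a(H(2\beta+p)+2d)<1$, gives $\kappa_*^2\Delta^{2H}\gtrsim\log M$. Hence $\kappa_*^2\asymp\Delta^{-2H}\log M$, and Theorem 4.2(3) applies.

In Part 4, the design is regular and (17) gives $\kappa_*^2\lesssim\log M$. Since $r\le1$, equation (2) gives $\kappa_*^{2\beta+p+d/H}e^{\kappa_*^2}\ge M$. Thus $\kappa_*^2\asymp\log M$, and Theorem 4.2(2) completes the proof. ∎
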